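# A Short Proof of the Minimum-Cut Reduction for Ideals of Signed Posets

Claude

*Autonomous unpublished manuscript*

**Abstract**

K. Ando, S. Fujishige and T. Nemoto reduced the minimum-weight ideal problem for a finite signed poset to the same problem for an ordinary poset, and thereby to one minimum-cut computation. Their reduction also allows two weight functions $w^+\ge w^-$. We give a short, self-contained proof of both results, for the same poset and the same weights. The proof adds up the elements of an ordinary ideal, regarded as signed unit vectors, and takes a level set of a signed ideal. It needs no case analysis of signs or selfloops and no integrality theorem. Their two theorems on reduced ideals follow by composing these two maps.

**Key words**: Signed posets, Ideals, Bidirected graphs, Minimum cuts, Bisubmodular functions
**AMS subject classifications**: 90C27; 06A07, 90B10
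**Abbreviated title**: A short proof for ideals of signed posets

## 1. Introduction

Signed posets, due to V. Reiner [11], extend partial orders to the bidirected graphs of [4]. Let $V$ be a finite set. Identify each $v\in V$ with its unit vector in $\mathbf R^V$, and put

$$E=\{v,\,-v\mid v\in V\}.$$

A *bidirected graph* $(V,A;\partial)$ assigns to each arc $a\in A$ a *boundary* $\partial a=p-q$, where $p$ and $q$ are distinct elements of $E$. This covers the boundaries $\pm u\pm v$ with $u\ne v$ and the boundaries $\pm2v$ of *selfloops*. No boundary is zero.

A bidirected graph $\mathcal P=(V,A;\partial)$ is a *signed poset* if

(i) no two boundaries sum to zero,
(ii) whenever some vertex has a positive coefficient in $\partial a_1$ and a negative one in $\partial a_2$, the sum $\partial a_1+\partial a_2$ is a boundary,
(iii) whenever $a_1$ and $a_2$ are selfloops at different vertices, $\frac12(\partial a_1+\partial a_2)$ is a boundary.

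A *signed set* is a pair $(X,Y)$ of disjoint subsets of $V$. We identify it with the vector $x=\chi_X-\chi_Y\in\{0,\pm1\}^V$, where $\chi$ denotes a characteristic function. It is an *ideal* of $\mathcal P$ if

$$\langle\partial a,x\rangle\le0\qquad(a\in A).\tag{1.1}$$

We write $\mathcal I(\mathcal P)$ for the set of these ideals. An *ideal* of an ordinary directed graph is a vertex set that no arc leaves.

Ando, Fujishige and Nemoto [2] reduced minimum-weight problems over $\mathcal I(\mathcal P)$ to problems over the ideals of a poset $\hat G(\mathcal P)$ on a subset of $E$. They first show that an ideal of $\hat G(\mathcal P)$ remains an ideal when all pairs $\{v,-v\}$ in it are deleted. They then match the resulting *reduced* ideals with the ideals of $\mathcal P$. These arguments go through cases on signs and selfloops.

Parts of that proof have counterparts elsewhere. A poset on the signed elements, and the correspondence for ideals containing no pair $\{v,-v\}$, are due to Fischer [5] (see Csar [3, Sections 3.1 and 3.2]). The deletion can be justified by intersecting a set with the complement of its negative, as Kolmogorov [9] does for roof duality; see also the normalized cuts of [8]. Combining these ideas gives a proof with three steps: the two directions of the correspondence, and the deletion.

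Another route is the doubling of variables of Hochbaum, Megiddo, Naor and Tamir [7]. We borrow its device of adding an inequality to its mirror image. That route, however, represents a signed set by a half-integral point of the doubled problem, so an integrality argument has to be supplied.

The constructions above are known, and our contribution is a shorter argument for the reduction. We map *every* ideal of $\hat G(\mathcal P)$, reduced or not, directly to an ideal of $\mathcal P$, and we return by a level set, which is already integral. Two implications then suffice, and neither a deletion step nor an integrality argument is needed. Section 2 proves these implications and treats one weight function. Section 3 treats two weight functions $w^+\ge w^-$. No result from the literature is assumed.

## 2. The Problem with One Weight Function

For a signed poset $\mathcal P=(V,A;\partial)$ and $w\in\mathbf R^V$, the problem is

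$$(P)\qquad\text{Minimize }\ \langle w,x\rangle\quad\text{subject to }\ x\in\mathcal I(\mathcal P).$$

For $p,q\in E$ write $p\to q$ if $p-q$ is the boundary of an arc. Since $p-q=(-q)-(-p)$,

$$p\to q\iff -q\to-p.\tag{2.1}$$

In this notation, (1.1) says that a signed set $x$ is an ideal if and only if

$$\langle p,x\rangle\le\langle q,x\rangle\quad\text{whenever }p\to q.\tag{2.2}$$

Let $\hat G(\mathcal P)$ be the directed graph with vertex set

$$\hat V=\{p\in E\mid p\not\to-p\}$$

and an arc from $p$ to $q$ whenever $p,q\in\hat V$ and $p\to q$. This is the graph of [2], where $\pm v$ is written $(v,\pm)$. The requirement in [2] that an arc have $q\ne\pm p$ holds automatically.

**Theorem 2.1**: *The graph $\hat G(\mathcal P)$ is transitive and acyclic, so it is an ordinary poset. Moreover, if $p\in\hat V$, $q\in E$ and $p\to q$, then $q\in\hat V$.*

(Proof) If $p\to q\to r$ in $E$, then $q$ occurs negatively in $p-q$ and positively in $q-r$, so (ii) gives $p\to r$. A cycle would therefore give $p\to p$, but no boundary is zero. Finally, if $p\to q$ and $q\notin\hat V$, then $p\to q\to-q\to-p$ by (2.1), so $p\notin\hat V$. □

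For $J\subseteq E$ and a signed set $x$, define the *sum* and the *level set*

$$\varphi(J)=\sum_{p\in J}p,\qquad\psi(x)=\{p\in E\mid\langle p,x\rangle=1\}.$$

Thus $\varphi(J)$ is a signed set, in which opposite elements of $J$ cancel, and $\psi(X,Y)=X\cup(-Y)$. Directly from the definitions,

$$\langle p,\varphi(J)\rangle=\chi_J(p)-\chi_J(-p)\qquad(p\in E),\tag{2.3}$$

$$\varphi(\psi(x))=x,\qquad\psi(\varphi(J))=J\setminus(-J).\tag{2.4}$$

**Theorem 2.2**:
(a) *If $J$ is an ideal of $\hat G(\mathcal P)$, then $\varphi(J)$ is an ideal of $\mathcal P$.*
(b) *If $x$ is an ideal of $\mathcal P$, then $\psi(x)$ is an ideal of $\hat G(\mathcal P)$.*

(Proof) (a) By the last assertion of Theorem 2.1, $J$ is closed under $\to$ in all of $E$. So if $p\to q$, then $\chi_J(p)\le\chi_J(q)$ and, by (2.1), $-\chi_J(-p)\le-\chi_J(-q)$. Adding these and using (2.3) gives (2.2) for $\varphi(J)$.

(b) If $p\in\psi(x)$ and $p\to q$, then $\langle q,x\rangle\ge\langle p,x\rangle=1$, so $q\in\psi(x)$. Since $-p\notin\psi(x)$, this also shows that $p\in\hat V$. □

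By Theorem 2.2 and (2.4), $\varphi$ maps the ideals of $\hat G(\mathcal P)$ **onto** $\mathcal I(\mathcal P)$. Give each $p\in\hat V$ the weight $\hat w(p)=\langle w,p\rangle$, and write $\hat w(J)=\sum_{p\in J}\hat w(p)$. By linearity $\hat w(J)=\langle w,\varphi(J)\rangle$. This proves the reduction.

**Theorem 2.3**: *An ideal $J$ of $\hat G(\mathcal P)$ has minimum weight with respect to $\hat w$ if and only if $\varphi(J)$ solves $(P)$. The two minimum values are equal.* □

For completeness we include Picard's passage [10] to a minimum cut, which works for any real weights $\hat w$. Give the arcs of $\hat G(\mathcal P)$ infinite capacity, and add a source $s$ and a sink $t$. Add an arc $(s,p)$ of capacity $-\hat w(p)$ when $\hat w(p)<0$, and an arc $(p,t)$ of capacity $\hat w(p)$ when $\hat w(p)>0$. The cut with source side $\{s\}\cup J$ has finite capacity exactly when $J$ is an ideal, and its capacity is then

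$$\hat w(J)-\sum_{p\in\hat V:\ \hat w(p)<0}\hat w(p).\tag{2.5}$$

The last sum does not depend on $J$. Hence $(P)$ is solved by one minimum cut in a network with at most $2|V|+2$ vertices and $2|A|+2|V|$ arcs.

Reduced ideals were not needed above. The two theorems about them, [2, Theorems 2.2 and 2.3], come out as a by-product.

**Corollary 2.4**: *For every ideal $J$ of $\hat G(\mathcal P)$, the reduced set $J\setminus(-J)$ is an ideal of $\hat G(\mathcal P)$. The map $\varphi$ is a bijection from these reduced ideals to $\mathcal I(\mathcal P)$, with inverse $\psi$.*

(Proof) We have $J\setminus(-J)=\psi(\varphi(J))$, which is an ideal by Theorem 2.2. As $\varphi$ is onto, the reduced ideals are exactly the sets $\psi(x)$ with $x\in\mathcal I(\mathcal P)$, and $\varphi(\psi(x))=x$. □

## 3. The Problem of Minimizing Box-Bisubmodular Functions

Let $w^+,w^-\in\mathbf R^V$ satisfy $w^+\ge w^-$, and put

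$$f(X,Y)=\sum_{v\in X}w^+(v)-\sum_{v\in Y}w^-(v).\tag{3.1}$$

Such a function is called *box-bisubmodular* [6]. Keep the poset $\hat G(\mathcal P)$, and give its elements the weights

$$\hat w(v)=w^+(v),\qquad\hat w(-v)=-w^-(v).$$

**Theorem 3.1**: *Suppose $w^+\ge w^-$. If $J$ is a minimum-weight ideal of $\hat G(\mathcal P)$, then $\varphi(J)$ minimizes $f$ over $\mathcal I(\mathcal P)$, and $f(\varphi(J))=\hat w(J)$. Hence one minimum cut, in the network of Section 2 built with these weights, minimizes $f$.*

(Proof) Each pair $\{v,-v\}\subseteq J$ cancels in $\varphi(J)$ and has weight $w^+(v)-w^-(v)\ge0$, so $f(\varphi(J))\le\hat w(J)$. By Theorem 2.2, $\varphi(J)\in\mathcal I(\mathcal P)$, and for every $x\in\mathcal I(\mathcal P)$

$$f(\varphi(J))\le\hat w(J)\le\hat w(\psi(x))=f(x).$$

Taking $x=\varphi(J)$ gives the equality. □

The same notation verifies the bisubmodularity of $f$ on $\mathcal I(\mathcal P)$, which is noted in [2]. The *reduced union* and *intersection* of signed sets are given coordinatewise by

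$$x\sqcup y=\operatorname{sgn}(x+y),\qquad x\sqcap y=x+y-\operatorname{sgn}(x+y).$$

Each applies to $x+y$ a function that is odd and nondecreasing on the integers, so each preserves (2.2). Thus $\mathcal I(\mathcal P)$ is closed under both operations, as was shown in [1]. In coordinate $v$, the pair $(x\sqcup y,\,x\sqcap y)$ is a rearrangement of $(x,y)$ unless $x(v)y(v)=-1$, in which case it is $(0,0)$. Therefore

$$f(x)+f(y)-f(x\sqcup y)-f(x\sqcap y)=\sum_{v:\ x(v)y(v)=-1}\bigl(w^+(v)-w^-(v)\bigr)\ge0.\tag{3.2}$$

So $f$ is bisubmodular. When $w^+=w^-$, which is the case of Problem $(P)$, equality always holds and $f$ is bimodular.

Finally, the signed poset axioms were used only in Theorem 2.1. If $\hat V$ is replaced by all of $E$, Theorem 2.2 no longer needs that theorem. With this change, the minimum-cut reductions of both sections hold for an arbitrary bidirected graph, with ideals defined by (1.1) and still with $w^+\ge w^-$.
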